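\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fk}{\mathsf{k}}
\newcommand{\fE}{\mathsf{E}}
\newcommand{\fF}{\mathsf{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\logit}{logit}

\title{Proximal Causal Inference for Modified Treatment Policies\\ When the Outcome Affects Its Negative Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative control outcomes recorded during follow-up may be affected by the primary outcome. The exposure then affects them too, and the usual proximal formulas can return an effect of the wrong sign. We ask whether the mean outcome under a modified treatment policy remains identified. We consider a continuous exposure, an unmeasured confounder with $K$ classes, and a negative control treatment and outcome with $r$ and $s$ levels. For a binary outcome, the mean is generically identified if and only if $\min(r,K)(2s-K)>K$. For a continuous outcome, it is generically identified if and only if $K<rs$ and $(r,s,K)\neq(2,2,3)$. Earlier results for this graph require $K\le\min(r,s)$, as do the usual results for valid negative controls. For a binary outcome, full-rank proxies and a protective exposure, we also show that identification fails exactly when two classes have log odds that differ by a nonzero constant. Finally, for a binary outcome and $s=K$, we give an explicit formula based on exposure-matched pairs and a $\sqrt n$-consistent, asymptotically normal estimator. Both need only a binary negative control treatment.
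\end{abstract}

\section{Introduction}

Studies of vaccine-induced immunity often ask how the risk of disease would change if every participant's antibody titer were somewhat higher. Interventions of this kind are called modified treatment policies (MTPs) \citep{diaz,haneuse}. Titers are not randomized, so their effects may be confounded by unmeasured features of the immune system. \citet{ogr} addressed this problem with proximal causal inference \citep{miao,cui}. They identify the MTP mean from a negative control treatment $Z$ and a negative control outcome $W$, both of which are proxies of the unmeasured confounder $U$.

Their informal description of a negative control outcome allows it to be influenced by the primary outcome $Y$. This is a natural allowance when both are recorded over the same period. Their formal assumption, however, makes $W$ independent of the exposure $A$ given the confounders, and a path $A\to Y\to W$ generally violates it. In this paper we ask what can be identified when that path is present, and how rich the proxies have to be.

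Two lines of work are closest to this question. \citet{li} use conditional independence assumptions that allow $W$ to depend on $Y$. They identify a conditional odds ratio that is assumed constant in $U$. Separately, the graph $Z\to A\to Y\to W$, with $U$ a parent of all four variables, describes a mixture of Markov chains. Such mixtures have been studied by \citet{kasahara}, \citet{hushum} and \citet{higgins}. For discrete variables, \citet[model 4-3b]{allman} prove generic identifiability when $Z$ and $W$ each have at least as many levels as $U$. Their argument, like that of Hu and Shum, diagonalizes a product of four observed matrices and needs both proxies to have full rank. The same requirement on levels is usual for valid negative controls \citep{miao,shi}. Methods based on three conditionally independent measurements of $U$ \citep{guo} do not apply directly, because $Y$ and $W$ are dependent given $(A,U)$.

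We show that a continuous exposure removes the need for full rank, and we find the exact number of latent classes that can be accommodated. With a binary outcome this number can be nearly twice the number of levels of $W$. With a continuous outcome it is one less than the \emph{product} of the numbers of levels of the two proxies, with a single exception. We also show that the usual logistic model without interaction is a case in which the MTP mean is not identified, however many levels the proxies have.

Section~\ref{sec:mot} illustrates the bias of the standard formula. Section~\ref{sec:id} gives the model and the identification results, Section~\ref{sec:est} treats estimation, and Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

\section{Motivating Example}\label{sec:mot}

In the analysis of the ENSEMBLE trial by \citet{ogr}, $A$ is a neutralizing antibody titer and $Y$ indicates COVID-19. The negative control outcome is the burden of test-negative respiratory symptoms during follow-up. An episode of COVID-19 could change this burden, through lingering symptoms or through altered behavior and reporting. Antibodies would then affect $W$ even if they gave no protection against other pathogens. We do not claim that this happened in the trial, but the specificity of the antibodies does not exclude it.

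To see the consequence, let $U,Z,W,Y$ take values in $\{0,1\}$, with $Z$ associated with $U$ at each exposure level. Suppose that
\[
P(Y=1\mid A,Z,U)=\nu(A)+\eta U,\qquad P(W=1\mid A,Z,Y,U)=\beta_0+\beta_UU+\beta_YY .
\]
If $\beta_U+\eta\beta_Y\ne0$, the outcome bridge equation $\E\{Y-h(A,W)\mid A,Z\}=0$ has the unique solution
\[
h(a,w)=\nu(a)+\eta\,\frac{w-\beta_0-\beta_Y\nu(a)}{\beta_U+\eta\beta_Y}.
\]
For a policy $q$, the standard proximal estimand of the effect is therefore
\[
\E[h\{q(A),W\}]-\E(Y)=\frac{\beta_U}{\beta_U+\eta\beta_Y}\;\E[Y\{q(A)\}-Y].
\]
With $\eta=0.4$ and $\beta_U=0.05$, the factor is $1/3$ when $\beta_Y=0.25$ and $-1$ when $\beta_Y=-0.25$.

\section{Target of Inference and Identification}\label{sec:id}

We observe independent copies of $O=(Z,W,A,Y)$. Baseline covariates are omitted, since the identification results can be applied within their levels. The exposure takes values in $[0,1]$. The outcome is either binary, with values in $\{0,1\}$, or continuous, with values in $[0,1]$, and $dy$ denotes counting or Lebesgue measure accordingly. The variables $U$, $Z$ and $W$ take values in $\{1,\dots,K\}$, $\{1,\dots,r\}$ and $\{1,\dots,s\}$, where $K,r,s\ge2$ are known. We write $e_i$ for a standard basis vector and $\one$ for a vector of ones.

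The target is $\psi_0=\E[Y\{q(A)\}]$. The policy $q:[0,1]\to[0,1]$ is continuous and strictly increasing with a Lipschitz inverse, satisfies $q(a)\ge a$, and is not the identity. The tapered shifts of \citet{ogr} are examples.

\subsection{Identifying Assumptions}

\begin{assumption}[Consistency and latent exchangeability]\label{a1}
$Y=Y(A)$, and $Y(a)\perp A\mid U$ for all $a$.
\end{assumption}

\begin{assumption}[Outcome-affected negative control]\label{a2}
(i) $Z\perp Y\mid A,U$ and (ii) $(A,Z)\perp W\mid Y,U$.
\end{assumption}

Assumption~\ref{a2}(ii) replaces the usual condition $(A,Z)\perp W\mid U$. It allows an arbitrary effect of $Y$ on $W$, which may differ between classes. The usual condition instead allows an effect of $W$ on $Y$, so neither model contains the other. Both allow $Z$ to affect $A$.

Let $f_u(a,y)$ be the joint density of $(U,A,Y)$. Let $c_u(a)\in\R^r$ be the probability vector of $Z$ given $(U,A)=(u,a)$, and let $b_u(y)\in\R^s$ be that of $W$ given $(U,Y)=(u,y)$.

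\begin{assumption}[Positivity and continuity]\label{a3}
The functions $f_u$, $c_u$ and $b_u$ are continuous and have strictly positive entries.
\end{assumption}

These assumptions are in force throughout. Let $\Theta$ be the set of all such $\theta=(f,c,b)$, with the supremum norm. Every $\theta\in\Theta$ arises from a causal model satisfying the assumptions. The observed density, arranged as an $r\times s$ matrix, and the target are
\begin{equation}\label{eq:model}
M_\theta(a,y)=\sum_{u=1}^Kf_u(a,y)\,c_u(a)b_u(y)^\top,\qquad
\psi(\theta)=\sum_{u=1}^K\int\pi_u(a)\,\mu_u\{q(a)\}\,da,
\end{equation}
where $\pi_u(a)=\int f_u(a,y)dy$ and $\mu_u(a)=\E(Y\mid A=a,U=u)$. We say that $\psi_0$ is \emph{identified at} $\theta$ if $\psi(\theta')=\psi(\theta)$ for every $\theta'\in\Theta$ with $M_{\theta'}=M_\theta$.

\subsection{The Number of Latent Classes}

Identification cannot hold at every $\theta$, because $\Theta$ includes laws under which the proxies are unrelated to $U$. As is customary for latent class models, we exclude algebraic coincidences. List the values of $f$, $c$ and $b$ at rational arguments, omitting the last entry of each probability vector. Call $\theta$ \emph{generic} if no nonzero polynomial with rational coefficients vanishes at finitely many distinct entries of this list.

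The non-generic parameters form a countable union of closed nowhere dense sets, so every nonempty open set contains generic parameters. The non-generic parameters also have probability zero under any distribution on $\Theta$ that gives each finite sublist a joint density. The competing parameter $\theta'$ is never required to be generic.

\begin{theorem}\label{thm:main}
Consider the condition
\begin{equation}\label{eq:T}
\begin{cases}
\min(r,K)\,(2s-K)>K&\text{if $Y$ is binary},\\
K<rs\ \text{ and }\ (r,s,K)\ne(2,2,3)&\text{if $Y$ is continuous}.
\end{cases}
\end{equation}
\begin{enumerate}
\item[i)] If \eqref{eq:T} holds, every generic $\theta$ is determined by $M_\theta$ up to a relabeling of the classes. In particular, $\psi_0$ is identified at $\theta$ for every policy.
\item[ii)] If \eqref{eq:T} fails, then for every policy there is a nonempty open subset of $\Theta$ at no point of which $\psi_0$ is identified.
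\end{enumerate}
\end{theorem}

\begin{table}[h]\centering
\caption{Largest number of latent classes allowed.}\label{tab}
\begin{tabular}{lcccccc}\toprule
$(r,s)$&$(2,2)$&$(2,3)$&$(3,3)$&$(2,5)$&$(4,4)$&$(5,5)$\\\midrule
Full-rank condition $K\le\min(r,s)$&2&2&3&2&4&5\\
Theorem~\ref{thm:main}, binary outcome&2&3&4&6&6&8\\
Theorem~\ref{thm:main}, continuous outcome&2&5&8&9&15&24\\\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares these thresholds with the full-rank condition. A count of unknowns explains most of the theorem. With a binary outcome, each exposure level supplies $2rs$ observed numbers and introduces $K(r+1)$ unknowns. Any surplus accumulates over exposure levels and can determine $b$, which they share. With a continuous outcome, each pair $(a,y)$ supplies $rs$ numbers and introduces only $K$ unknowns, because $c$ and $b$ are functions of one argument.

The theorem shows that this count gives the wrong answer in exactly two situations. The first is a binary outcome with $K=2s-1<r$. The second is a continuous outcome with two binary proxies and three classes.

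\subsection{The Role of Effect Modification}

For the rest of the main text, $Y$ is binary. Let $C(a)$ and $B_y$ be the matrices with columns $c_u(a)$ and $b_u(y)$, and let $\lambda_u=\mu_u/(1-\mu_u)$ be the odds in class $u$. When these matrices have rank $K$, the four-matrix product of \citet{hushum} and \citet{allman} is
\begin{equation}\label{eq:H}
H(a,\tilde a):=M(a,0)M(\tilde a,0)^+M(\tilde a,1)M(a,1)^+=C(a)\diag\Big\{\frac{\lambda_u(\tilde a)}{\lambda_u(a)}\Big\}C(a)^+ ,
\end{equation}
where $M=M_\theta$ and $+$ denotes the Moore--Penrose inverse. Distinct odds ratios are thus known to suffice for identification. The next result gives a condition that is also necessary for the MTP mean.

\begin{theorem}\label{thm:mod}
Suppose that $B_0$, $B_1$ and every $C(a)$ have rank $K$, and that every $\mu_u$ is strictly decreasing. Then $\psi_0$ is identified at $\theta$ if and only if there are no classes $u,v$ for which $\logit\mu_u-\logit\mu_v$ is a nonzero constant. The ``only if'' part does not need the rank conditions.
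\end{theorem}

In particular, consider the model $\logit\mu_u(a)=\alpha_u+\tau(a)$, with $\tau$ strictly decreasing and intercepts that are not all equal. With full-rank proxies its conditional odds ratio is identified, in agreement with \citet{li}. Its MTP mean is not.

\begin{remark}
This failure is mild when the outcome is rare in every class. Under the rank and monotonicity conditions of Theorem~\ref{thm:mod}, the observable quantity
\[
\psi^\dagger=\int\one^\top H\{a,q(a)\}M(a,1)\one\,da=\sum_u\int\pi_u(a)\mu_u\{q(a)\}\frac{1-\mu_u(a)}{1-\mu_u\{q(a)\}}\,da
\]
satisfies $(1-\bar\mu)\psi_0\le\psi^\dagger\le\psi_0$, where $\bar\mu=\max_{u,a}\mu_u(a)$. This is an MTP version of the rare-outcome approximation in \citet{li}.
\end{remark}

\subsection{An Explicit Formula}

The proof of Theorem~\ref{thm:main} is not constructive. When $s=K$, there is an explicit solution for every $r\ge2$. For two independent subjects $O$ and $\tilde O$, define the $K\times K$ matrix
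\[
N(a)=\E\{Y(1-\tilde Y)(Z-\tilde Z)\,e_We_{\tilde W}^\top\mid A=\tilde A=a\}.
\]
It compares $Z$ between a case and a non-case with the same exposure. Let $p$ be the density of $A$ and $\zeta_u(a)=\E(Z\mid A=a,U=u)$. Assumption~\ref{a2} gives
\begin{equation}\label{eq:N}
N(a)=B_1\Omega(a)B_0^\top,\qquad \Omega_{uv}(a)=\frac{f_u(a,1)f_v(a,0)}{p(a)^2}\{\zeta_u(a)-\zeta_v(a)\}.
\end{equation}
The diagonal of $\Omega(a)$ vanishes, because a matched case and non-case from the same class have the same mean of $Z$. This use of $2\times2$ minors parallels the tensor method of \citet{delathauwer}.

\begin{assumption}[Variation across exposure levels]\label{a4}
We have $s=K$, the matrices $B_0$ and $B_1$ are invertible, and the $K(K-1)$ functions $\Omega_{uv}$, $u\ne v$, are linearly independent.
\end{assumption}

Given $s=K$, this is a condition on the observed law. It holds exactly when the span of the matrices $N(a)$ has dimension $K(K-1)$ and contains an invertible matrix. As an example, suppose that the $\zeta_u$ are distinct constants, that $A$ given $U=u$ is a truncated $\mathcal N(m_u,1)$ variable, and that $\logit\mu_u$ is linear with slope $\tau_u<0$. The $\Omega_{uv}$ are then independent whenever the numbers $m_u+m_v+\tau_u$, $u\ne v$, are distinct. To see this, continue them analytically and let $a\to\infty$.

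Let $\mathcal R$ be the set of pairs $R=(R_0,R_1)$ of invertible $K\times K$ matrices whose columns sum to one. Let $\alpha_u$ be the ratio of the densities of $q(A)$ and $A$ given $U=u$. For bounded functions $\mu_u^\dagger$ and $\alpha_u^\dagger$, define
\[
\phi(O;R,\mu^\dagger,\alpha^\dagger)=\sum_{u=1}^KR_Y(u,W)\big[\mu_u^\dagger\{q(A)\}+\alpha_u^\dagger(A)\{Y-\mu_u^\dagger(A)\}\big].
\]

\begin{theorem}\label{thm:explicit}
Under Assumption~\ref{a4}, the only solution in $\mathcal R$ of
\begin{equation}\label{eq:R}
\diag\{R_1N(a)R_0^\top\}=0\quad\text{for all }a
\end{equation}
is $R^*=(B_0^{-1},B_1^{-1})$, up to a common permutation of rows. The parameter $\theta$ is identified up to relabeling, and
\begin{equation}\label{eq:DR}
\E\{\phi(O;R^*,\mu^\dagger,\alpha^\dagger)\}-\psi_0=\sum_u\int(\mu_u^\dagger-\mu_u)(\alpha_u-\alpha_u^\dagger)\,\pi_u\,da .
\end{equation}
\end{theorem}

The function $\phi$ is the usual doubly robust score for an MTP, with the unobserved indicator $I(U=u)$ replaced by $R_Y(u,W)$. The replacement is the matrix restoration of \citet{kuroki}, applied separately to cases and non-cases. Equation~\eqref{eq:R} supplies the matrices.

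\section{Estimation}\label{sec:est}

Fix Lipschitz functions $k_1,\dots,k_J$ such that the matrices $N_j=\E\{k_j(A)N(A)\}$ have the same span as the $N(a)$. Monomials up to a sufficiently high degree have this property. Fix also a compact set $\mathcal R_0\subset\mathcal R$ that is invariant under relabeling and contains $R^*$ in its relative interior. For simplicity, let $n$ be a multiple of four, and split the sample into halves.

Sort the first half by exposure and form $n/4$ disjoint pairs of neighbors, in the spirit of \citet{yatchew}. Let $\hat N_j$ be the average of $k_j(A)Y(1-\tilde Y)(Z-\tilde Z)e_We_{\tilde W}^\top$ over these pairs, and set
\[
\hat R\in\arg\min_{R\in\mathcal R_0}\sum_{j=1}^J\|\diag(R_1\hat N_jR_0^\top)\|^2 .
\]
From the same half, compute estimators $\hat\mu_u$ and $\hat\alpha_u$, for instance by kernel smoothing with weights $\hat R_Y(u,W)$. Finally, let $\hat\psi$ be the average of $\phi(O;\hat R,\hat\mu,\hat\alpha)$ over the second half. In the next statement the estimated classes are labeled so that $\hat R$ is closest to $R^*$. The labeling does not affect $\hat\psi$.

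\begin{theorem}\label{thm:est}
Suppose that Assumption~\ref{a4} holds and that $f$ and $c$ are Lipschitz in $a$. Then $\sqrt n(\hat R-R^*)$ converges to a centered normal law. Suppose further that $\hat\mu_u$ and $\hat\alpha_u$ are uniformly bounded and consistent in $L^2[0,1]$, with $\|\hat\mu_u-\mu_u\|_2\|\hat\alpha_u-\alpha_u\|_2=o_p(n^{-1/2})$ for each $u$. Then $\sqrt n(\hat\psi-\psi_0)$ also converges to a centered normal law.
\end{theorem}

\section{Discussion}\label{sec:disc}

An effect of the outcome on its negative control invalidates the standard proximal formula, but it need not prevent identification. The law of $W$ given $(Y,U)$ is shared by all exposure levels, and this restriction is strong enough to allow more latent classes than either proxy has levels. The results rely on heterogeneity between classes, as Theorem~\ref{thm:mod} shows. One should therefore expect imprecise estimates when the log odds are nearly parallel. We have not studied finite-sample performance.

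The confounder here has a known, finite number of classes, and the estimator covers binary outcomes with $s=K$. Estimation over the full range of Theorem~\ref{thm:main} remains open. So does the exact threshold for categorical outcomes with three or more levels.

\appendix
\section*{Appendices}

\section{Proofs of Main Results}\label{app:A}

All fields are subfields of $\R$. A tuple is \emph{generic over} a field $\fk$ if its entries are algebraically independent over $\fk$, the last entry of each probability vector being omitted. We use the following standard facts \citep[Chapter VIII]{lang}.
\begin{itemize}
\item Transcendence degree is additive in towers.
\item A $\fk$-derivation of a finitely generated extension can be prescribed freely on a transcendence basis and is determined by its values there.
\item The value of a polynomial map at a generic tuple has transcendence degree equal to the rank of the Jacobian.
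\end{itemize}
A polynomial over $\fk$ that vanishes at a generic tuple vanishes identically. Hence a rank at a generic point is at least the rank in any example. In examples we may ignore the constraint that probability vectors sum to one, because rescaling does not change the ranks in question. Likewise, a linear dependence that holds at generic parameters persists when the classes are permuted. We use the phrase ``by symmetry'' for this argument.

For a binary outcome and a fixed $a$, put
\[
\gamma_u=f_u(a,0)c_u(a),\quad \lambda_u=\frac{f_u(a,1)}{f_u(a,0)},\quad
v_u=\begin{pmatrix}b_u(0)\\ \lambda_ub_u(1)\end{pmatrix},\quad
\dot v_u=\begin{pmatrix}0\\ b_u(1)\end{pmatrix}.
\]
The $K(r+1)$ numbers $(\gamma,\lambda)$ are a birational reparametrization of $\{f(a,\cdot),c(a)\}$. The observed $r\times2s$ matrix is
\[
X:=[M(a,0),\,M(a,1)]=\sum_u\gamma_uv_u^\top .
\]
Its partial derivatives in $(\gamma,\lambda)$ are the matrices $e_zv_u^\top$ and $\gamma_u\dot v_u^\top$. Let $T$ be their span. Primes refer to a second parameter $\theta'$ with $M_{\theta'}=M_\theta$. The comparison of $T$ and $T'$ below adapts a tangent-space argument from tensor identifiability \citep{chiantini}.

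\begin{proof}[Proof of Theorem~\ref{thm:main}(i), binary outcome]
Condition~\eqref{eq:T} is equivalent to the two inequalities $K\le2s-2$ and $K(r+1)<2rs$. Let $\fk=\Q(B_0,B_1,B_0',B_1')$. By Lemma~\ref{lem:blocks}, $(\gamma,\lambda)$ is generic over $\fk$ for all but finitely many rational $a$. Fix such an $a$.

By Lemma~\ref{lem:rank}(i), $\fk(X)$ has transcendence degree $K(r+1)$ over $\fk$. It is contained in both $\fk(\gamma,\lambda)$ and $\fk(\gamma',\lambda')$. Thus each of $(\gamma,\lambda)$ and $(\gamma',\lambda')$ is a transcendence basis of $\fF=\fk(\gamma,\lambda,\gamma',\lambda')$. Taking spans over $\fF$, we obtain
\[
T=\{\partial X:\partial\text{ is a $\fk$-derivation of }\fF\}=T'.
\]

Fix a class $j$. Let $\partial$ satisfy $\partial\gamma_j'=\gamma_j'$ and vanish on the other entries of $(\gamma',\lambda')$. It sends each spanning matrix of $T'$ to itself or to zero, so $\partial T\subset T$. In particular,
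\[
\partial(e_zv_u^\top)=(\partial\lambda_u)\,e_z\dot v_u^\top\in T\quad\text{for all }z,u .
\]
Suppose that $\partial\lambda_u\neq0$ for some $u$. Then $e_z\dot v_u^\top\in T$ for all $z$, and by symmetry this holds for all $u$. The vectors $v_u,\dot v_u$ span a space of dimension $2\min(s,K)$. Hence $\dim T\ge2r\min(s,K)>K(r+1)$, which is impossible. So $\partial\lambda=0$, and
\[
\gamma_j'v_j'^\top=\partial X=\sum_u(\partial\gamma_u)v_u^\top .
\]
Since $\gamma_j'\ne0$, it follows that $v_j'\in\spn(v_1,\dots,v_K)$.

Lemma~\ref{lem:partition} now gives a class $u=\sigma(j)$ with $b_j'=b_u$. Then $v_j'-v_u=(\lambda_j'-\lambda_u)\dot v_u$, so $\lambda_j'=\lambda_u$ by Lemma~\ref{lem:rank}(ii). Comparing coefficients of the independent vectors $v_u$ in $X$ gives $\gamma_u=\sum_{j:\sigma(j)=u}\gamma_j'$. As $\gamma_u\neq0$, the map $\sigma$ is onto. It is therefore a permutation, and $\gamma_j'=\gamma_{\sigma(j)}$. The permutation is determined by $b$ and $b'$, so it does not depend on $a$. Continuity extends the equalities to every $a$.
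\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i), continuous outcome]
The expression for $M_\theta$ is symmetric under exchange of $(Z,A)$ and $(W,Y)$, so we may assume $r\ge s$. Let $I$ and $J$ be open subintervals of $[0,1]$. We first find $(a,y)\in I\times J$ at which $\theta$ and $\theta'$ agree up to a permutation.

Put $D=2K(s-1)$, $\ell=2D+1$ and $\fk_0=\Q$. By Lemma~\ref{lem:blocks}, we can successively choose distinct rationals $a_1,\dots,a_\ell\in I$ such that $c(a_i)$ is generic over $\fk_{i-1}$, where $\fk_i=\fk_{i-1}\{c(a_i),c'(a_i)\}$. By the same lemma, choose a rational $y\in J$ such that $\{b(y),f(a_1,y),\dots,f(a_\ell,y)\}$ is generic over $\fk_\ell$. Write $\beta=\{b(y),b'(y)\}$.

The transcendence degree of $\beta$ over $\fk_i$ is at most $D$ and is nonincreasing in $i$, so it drops at most $D$ times. Also, by Lemma~\ref{lem:blocks}, at most $D$ of the tuples $f(a_i,y)$ fail to be generic over $\fk_\ell(\beta)$. Choose an index $i$ at which neither event occurs. Set $a=a_i$, $\fk=\fk_{i-1}$ and $\fE=\fk_i$, and suppress the arguments $(a,y)$.

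Since there is no drop at $i$, additivity shows that a transcendence basis of $\fE/\fk$ is also one of $\fE(\beta)/\fk(\beta)$. Consequently,
\begin{equation}\label{eq:extend}
\text{every $\fk$-derivation of $\fE$ extends to a derivation of $\fE(\beta)$ that vanishes on $\beta$.}
\end{equation}

Let $V=\spn\{c_ub_u^\top\}$ and $V'=\spn\{c_j'b_j'^\top\}$. We have $\dim V=K$, by the example of $K$ distinct matrices $e_ze_w^\top$. Any linear functional $L$ over $\fE(\beta)$ that vanishes on $V'$ satisfies $\sum_uf_uL(c_ub_u^\top)=0$. Because $f$ is generic over $\fE(\beta)$, every $L(c_ub_u^\top)$ is zero. Thus $V\subset V'$, and hence $V=V'$.

It follows that each $(c_j',b_j')$ equals some $(c_u,b_u)$. For $r\ge3$ this is Lemma~\ref{lem:rankone}, which applies by \eqref{eq:extend}. For $r=s=2$, condition~\eqref{eq:T} forces $K=2$, and a combination of $c_1b_1^\top$ and $c_2b_2^\top$ with two nonzero coefficients has rank two. In both cases the matching is a permutation, because $\dim V'=K$. Linear independence then gives $f_j'=f_u$.

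The triples $(f_u,c_u,b_u)$ and $(f_j',c_j',b_j')$ therefore agree up to a permutation on a dense set of $(a,y)$, and by continuity at every $(a,y)$. At rational points the $c_u(a)$ are distinct, so the permutation depends only on $a$. The $b_u(y)$ are also distinct, so it depends only on $y$. It is thus constant on rational points, and continuity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Both $M_\theta$ and $\psi(\theta)$ are homogeneous of degree one in $f$, and $M_\theta$ determines the total mass. We may therefore drop the normalization of $f$. Both are also sums over classes, so additional classes can be left unchanged. It suffices to treat the smallest $K$ at which \eqref{eq:T} fails.

Call $\xi=\{f(a,\cdot),c(a)\}$ the \emph{slice} of $\theta$ at $a$, and write $M(\xi,b)$ for the resulting function of $y$.

\underline{Step 1: a deformation that preserves the observed law.} We construct continuous maps $b\mapsto b'$ and $(\xi,b)\mapsto\xi'$ near a positive point $(\xi^*,b^*)$, such that $M(\xi',b')=M(\xi,b)$. For a binary outcome take $(\xi^*,b^*)$ generic. For a continuous outcome take $f^*\equiv1$ and $b^*$ constant in $y$, with $(c^*,b^*)$ generic. There are four cases. In the first three, $b'$ is obtained by adding $\epsilon(e_1-e_2)$ to $b_1$.

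(a) $Y$ is binary and $K=2s-1$. By Lemma~\ref{lem:rank}(ii), the $v_u$ span a hyperplane $P$ that contains no $\dot v_u$. For small $\epsilon$ there is a unique $\lambda_u'$ with $v_u'\in P$. These vectors form a basis of $P$, which contains the rows of $X$. Hence $X=\sum_u\gamma_u'v_u'^\top$ determines $\gamma'$.

(b) $Y$ is binary, $K<2s$ and $K(r+1)\ge2rs$. By Lemma~\ref{lem:rank}(i), the map $(\gamma,\lambda)\mapsto X$ is a submersion. Hold all but $2rs$ suitable coordinates fixed and apply the implicit function theorem.

(c) $Y$ is continuous and $K=rs$. The matrices $c_ub_u'(y)^\top$ form a basis of $\R^{r\times s}$. Keep $c$ and solve for $f'$ at each $y$.

(d) $Y$ is continuous and $(r,s,K)=(2,2,3)$. Write $c_3=x_1c_1+x_2c_2$ and $b_3=t_1b_1+t_2b_2$, where $t_1,t_2$ may depend on $y$. With $\tau=1+\epsilon$,
\[
(x_1c_1+\tau x_2c_2)(t_1b_1+\tau t_2b_2)^\top=\tau c_3b_3^\top+(1-\tau)x_1t_1c_1b_1^\top+(\tau^2-\tau)x_2t_2c_2b_2^\top .
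\]
Replace $c_3$ and $b_3$ by the two factors on the left, normalized to sum to one. The span of the three matrices is unchanged, so we can again solve for $f'$.

Each construction is jointly continuous in $(\xi,b,\epsilon)$ and is the identity at $\epsilon=0$. Fix a small $\epsilon\ne0$ and small open balls around $\xi^*$ and $b^*$ on which the new parameters are positive and bounded. At $b=b^*$, exactly one $b_u$ has changed, and
\begin{equation}\label{eq:trace}
y\,b_u(y)=y\,b_u(1),\qquad y\,b_u'(y)=y\,b_u'(1),\qquad \sum_ub_u'(1)\ne\sum_ub_u(1).
\end{equation}

\underline{Step 2: the deformation changes the target.} The parameters whose $b$ and whose slices lie in these balls form an open set. Applying Step 1 at every $a$ gives $\theta'$ with $M_{\theta'}=M_\theta$. The difference $\psi(\theta')-\psi(\theta)$ is continuous in $\theta$ by dominated convergence. It is enough to show that it is not identically zero.

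Suppose that it is, and set $b=b^*$. Write $\pi(\xi),\mu(\xi)\in\R^K$ for the class masses and means of a slice, so that $\psi(\theta)=\int\pi(\xi_a)^\top\mu(\xi_{q(a)})da$. Choose $a^*\in(0,1)$ with $q(a^*)>a^*$. Take two slices $\xi,\eta$ in the ball. Approximate, by continuous paths in the ball, the path equal to $\xi$ below $a^*$ and to $\eta$ above it. The terms $\pi(\xi)^\top\mu(\xi)$ and $\pi(\eta)^\top\mu(\eta)$ are determined by $M$, and the set $\{a:a<a^*<q(a)\}$ has positive measure. In the limit we obtain
\[
\pi(\xi')^\top\mu(\eta')=\pi(\xi)^\top\mu(\eta)\quad\text{for all }\xi,\eta .
\]
As $\xi$ varies, $(\pi,\mu)$ covers an open subset of $\R^{2K}$. Applying the identity to slices whose $\pi$'s and $\mu$'s form bases shows that $\mu'=G\mu$ and $\pi'=G^{-\top}\pi$ for a fixed invertible matrix $G$.

Let $D_w=\diag\{e_w^\top b_u(1)\}_u$. By \eqref{eq:trace}, the observed quantity $\int y\,\one^\top M(\xi,b)(y)\,e_w\,dy$ equals both $\pi^\top D_w\mu$ and $\pi^\top G^{-1}D_w'G\mu$. Hence $D_w=G^{-1}D_w'G$ for every $w$. Taking traces contradicts the last part of \eqref{eq:trace}.
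\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mod}]
\underline{Sufficiency.} Group the classes according to the function $\lambda_u(\cdot)/\lambda_u(0)$. Fix $a$, and let the matrices $H(a,\tilde a)$, $\tilde a\in[0,1]$, act on the column space of $M(a,0)$. By \eqref{eq:H}, their joint eigenspaces are $\spn\{c_u(a):u\in S\}$, one for each group $S$, and the eigenvalues determine the function that defines $S$. Projecting onto these eigenspaces shows that the observed law determines
\[
M_S(a,y)=\sum_{u\in S}f_u(a,y)c_u(a)b_u(y)^\top .
\]
Since $M$ has rank $K$, the parameter $\theta'$ also satisfies the rank conditions. It therefore has corresponding groups $S'$ with $M'_{S'}=M_S$.

By hypothesis, the classes in $S$ share one odds function $\lambda_S$. Thus $M_S(a,1)\one=\lambda_S(a)M_S(a,0)\one$. In terms of $\theta'$ this reads
\[
\sum_{j\in S'}f_j'(a,0)\{\lambda_j'(a)-\lambda_S(a)\}c_j'(a)=0 .
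\]
Linear independence gives $\lambda_j'=\lambda_S$ for $j\in S'$. The total mass $\sum_{u\in S}\pi_u(a)$ is also determined by $M_S$, so $\psi(\theta')=\psi(\theta)$.

\underline{Necessity.} Suppose that $\lambda_u=\kappa_u\omega$ for $u=1,2$, with constants $\kappa_1\ne\kappa_2$ and a strictly decreasing function $\omega$. These classes contribute $\omega(a)^y\sum_{u=1}^2\gamma_u(a)\beta_u(y)^\top$ to $M$, where $\beta_u(y)=\kappa_u^yb_u(y)$. The contribution is unchanged if we keep $\beta_1$ and substitute
\[
\beta_2'=(1-\epsilon)\beta_2+\epsilon\beta_1,\qquad \gamma_2'=\frac{\gamma_2}{1-\epsilon},\qquad \gamma_1'=\gamma_1-\frac{\epsilon\gamma_2}{1-\epsilon}.
\]
For small $\epsilon>0$ this defines $\theta'\in\Theta$, with $\kappa_2'=(1-\epsilon)\kappa_2+\epsilon\kappa_1$.

Class $u\in\{1,2\}$ contributes $\int f_u(a,0)h_a(\kappa_u)da$ to $\psi$. Here, with $\omega=\omega(a)$ and $\bar\omega=\omega\{q(a)\}$,
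\[
h_a(\kappa)=\frac{(1+\omega\kappa)\bar\omega\kappa}{1+\bar\omega\kappa},\qquad h_a''(\kappa)=\frac{2\bar\omega(\omega-\bar\omega)}{(1+\bar\omega\kappa)^3}.
\]
So $h_a$ is convex, and strictly convex when $q(a)>a$. Therefore
\[
\psi(\theta')-\psi(\theta)=\int\frac{f_2(a,0)}{1-\epsilon}\{h_a(\kappa_2')-(1-\epsilon)h_a(\kappa_2)-\epsilon h_a(\kappa_1)\}\,da<0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
By \eqref{eq:N}, $R^*$ solves \eqref{eq:R}. Let $R\in\mathcal R$ be any solution, and let $x$ and $t$ be corresponding rows of $R_1B_1$ and $R_0B_0$. Then $\sum_{u\ne v}x_ut_v\Omega_{uv}\equiv0$, so $x_ut_v=0$ whenever $u\ne v$. Both rows are nonzero, and hence both are supported on the same single coordinate. The matrices $R_1B_1$ and $R_0B_0$ are invertible and have unit column sums. They are therefore the same permutation matrix.

The span of the $N(a)$ contains an invertible matrix. So, for any $\theta'$ with the same observed law, $B_0'$ and $B_1'$ are invertible and their inverses solve \eqref{eq:R}. This identifies $b$ up to relabeling. The columns of $M(a,y)B_y^{-\top}$ are $f_u(a,y)c_u(a)$, which identifies $f$ and $c$.

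Finally, $\E\{R_Y^*(u,W)\mid A,Y,U\}=I(U=u)$. Also $\int g\{q(a)\}\pi_u\,da=\int g\,\alpha_u\pi_u\,da$ for bounded $g$. Hence the mean of $\phi$ is $\sum_u\int\{\alpha_u\mu_u^\dagger+\alpha_u^\dagger(\mu_u-\mu_u^\dagger)\}\pi_u\,da$, while $\psi_0=\sum_u\int\alpha_u\mu_u\pi_u\,da$. Subtracting gives \eqref{eq:DR}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Given the exposures, the pairs are independent and their contributions to $(\hat N_j)_j$ are bounded. The conditional mean and covariance of a contribution are Lipschitz in $(A,\tilde A)$, and the gaps $|A-\tilde A|$ sum to at most one. So the conditional mean of $\hat N_j$ is the half-sample average of $k_j(A)N(A)$ plus $O(1/n)$. In the same way, the average conditional covariance converges in probability to a constant matrix. Apply the Lindeberg theorem conditionally on the exposures, and the ordinary central limit theorem to the conditional mean. This shows that $\sqrt n(\hat N_j-N_j)_j$ has a centered normal limit.

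Theorem~\ref{thm:explicit} and compactness give consistency of $\hat R$. Consider a direction $R_y=(I+tE_y)R_y^*$, with $\one^\top E_y=0$. If the derivative of the moment functions at $t=0$ vanishes, then $\diag(E_1\Omega+\Omega E_0^\top)=0$ for every matrix $\Omega$ with zero diagonal. This forces $E_0$ and $E_1$ to be diagonal, and hence zero. The Jacobian is thus injective. Expanding the first-order condition shows that $\hat R-R^*$ is a linear function of $(\hat N_j-N_j)_j$, up to $o_p(n^{-1/2})$.

Let $\E_n$ denote the average over the second half. Since $\phi$ is linear in $R$,
\[
\hat\psi=\E_n\phi(O;R^*,\hat\mu,\hat\alpha)+\E_n\phi(O;\hat R-R^*,\hat\mu,\hat\alpha).
\]
Because $q^{-1}$ is Lipschitz, $\alpha_u$ is bounded and $\hat\mu_u\circ q$ is consistent in $L^2$. Condition on the first half. By Chebyshev's inequality and \eqref{eq:DR}, the first term is $\E_n\phi(O;R^*,\mu,\alpha)+o_p(n^{-1/2})$. The second is $L(\hat R-R^*)+o_p(n^{-1/2})$, where $L(R)=\E\phi(O;R,\mu,\alpha)$. The two leading terms depend on different halves of the sample. After centering they are independent and asymptotically normal, which proves the result.
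\end{proof}

\section{Supporting Lemmas}

We keep the notation of Appendix~\ref{app:A}.

\begin{lemma}\label{lem:blocks}
Consider disjoint finite blocks of a set that is algebraically independent over $\fk$. If $\fE/\fk$ has finite transcendence degree $d$, at most $d$ of the blocks fail to be generic over $\fE$.
\end{lemma}

\begin{proof}
Suppose that $j$ blocks fail, and let $x$ be their union. The transcendence degree of $\fE(x)$ over $\fk$ is at least $|x|$ and at most $d+|x|-j$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $K<2s$, and let $(B_0,B_1,\gamma,\lambda)$ be generic over $\Q$. Then (i) $\dim T=\min\{K(r+1),2rs\}$, and (ii) the vectors $v_1,\dots,v_K,\dot v_u$ are linearly independent for each $u$.
\end{lemma}

\begin{proof}
(i) The upper bound is clear, so one example suffices. Take $\lambda=\one$, and let $\Gamma$ have columns $\gamma_u$. The kernel of the Jacobian consists of the pairs $(\dot\Gamma,\dot\lambda)$ with
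\[
\dot\Gamma B_0^\top=0,\qquad\{\dot\Gamma+\Gamma\diag(\dot\lambda)\}B_1^\top=0 .
\]
If $s\ge K$, the kernel is zero whenever $B_0,B_1$ have rank $K$ and every $\gamma_u$ is nonzero.

If $s<K$, put $m=2s-K$. Choose $\Gamma$ and an $m\times K$ matrix $Q$ generically. Then $Q$ has rank $m$, and the matrices $\gamma_u(Qe_u)^\top$ span a space of dimension $\min(K,rm)$. Complete $Q$ to an invertible matrix by adding $2(s-m)$ rows. Let $B_0$ consist of $Q$ and half of the new rows, and let $B_1$ consist of $Q$ and the other half. The shared rows give $\sum_u\dot\lambda_u\gamma_u(Qe_u)^\top=0$, and $\dot\lambda$ determines $\dot\Gamma$. The rank of the Jacobian is therefore at least $rK+\min(K,rm)=\min\{K(r+1),2rs\}$.

(ii) Partition the classes into $S_0\ni u$ and $S_1$, with $|S_0|\le s$ and $|S_1|\le s-1$. Set $\lambda_i=0$ on $S_0$ and let $\lambda_i\to\infty$ on $S_1$. After rescaling, the vectors converge to $(b_i(0),0)$ for $i\in S_0$ and $(0,b_i(1))$ for $i\in S_1\cup\{u\}$. These are independent.
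\end{proof}

\begin{lemma}\label{lem:partition}
Let $K\le2s-2$, let $(B_0,B_1)$ be generic over $\Q$, and let $\tilde b(0),\tilde b(1)$ be probability vectors. Let $\lambda$ be generic over $\Q(B_0,B_1,\tilde b)$. If $\spn(v_1,\dots,v_K)$ contains a nonzero vector $(t_0\tilde b(0),t_1\tilde b(1))$, then there is a class $u$ with $\tilde b(y)=b_u(y)$ for $y=0,1$.
\end{lemma}

\begin{proof}
The vectors $v_1,\dots,v_K,(\tilde b(0),0),(0,\tilde b(1))$ are dependent at a generic $\lambda$, and hence at every $\lambda$. Let each $\lambda_u$ tend to $0$ or $\infty$. It follows that there is no partition of the classes into $S_0,S_1$ such that, for both $y$, the vectors $\{b_u(y):u\in S_y\}$ are independent modulo $\tilde b(y)$.

Let $\rho_y(S)$ be the rank of $\{b_u(y):u\in S\}$ modulo $\tilde b(y)$. The matroid partition theorem \citep{edmonds} states that such a partition exists if and only if $|S|\le\rho_0(S)+\rho_1(S)$ for every set $S$. Here $\rho_y(S)\ge\min(|S|,s)-1$ and $K\le2s-2$, so the inequality holds whenever $|S|\ge2$. It must therefore fail for a singleton $\{u\}$. Then $b_u(y)$ is proportional to $\tilde b(y)$ for both $y$, and normalization gives equality.
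\end{proof}

\begin{lemma}\label{lem:rankone}
Let $r\ge3$ and $K<rs$. Let $c=(c_u)$ be generic over $\fk$, let $\fE$ be a finitely generated extension of $\fk(c)$, and let $b=(b_u)$ be generic over $\fE$. Let $\tilde c\in\fE^r$ and $\tilde b\in\R^s$ be probability vectors. Suppose that every $\fk$-derivation of $\fE$ extends to a derivation of $\fE(b,\tilde b)$ that vanishes on $(b,\tilde b)$. If $\tilde c\tilde b^\top\in V=\spn\{c_ub_u^\top\}$, then $(\tilde c,\tilde b)=(c_u,b_u)$ for some $u$.
\end{lemma}

\begin{proof}
Write $\tilde c\tilde b^\top=\sum_u\kappa_uc_ub_u^\top$, with $\kappa_u\in\fE(b,\tilde b)$. It suffices to show that only one coefficient is nonzero. Suppose that $\kappa_1\kappa_2\ne0$. We derive incompatible bounds on a transcendence degree.

For $u\in\{1,2\}$ and $z<r$, take a $\fk$-derivation of $\fE$ with $\partial c_u=e_z-e_r$ and $\partial c_i=0$ for $i\ne u$. Extending it and differentiating the identity gives
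\[
(\partial\tilde c)\tilde b^\top-\kappa_u(e_z-e_r)b_u^\top\in V,\qquad\partial\tilde c\in\fE^r .
\]
The vectors $e_z-e_r$ and $c_u$ form a basis of $\fE^r$. Hence there is $\Phi_u\in\fE^{r\times r}$, with $\Phi_uc_u=0$, such that $\Phi_ux\tilde b^\top-\kappa_uxb_u^\top\in V$ for all $x$. Every real $r\times s$ matrix $\Lambda$ orthogonal to $V$ therefore satisfies
\[
\Lambda b_u=\kappa_u^{-1}\Phi_u^\top\Lambda\tilde b\quad(u=1,2),\qquad \tilde c^\top\Lambda\tilde b=0 .
\]
So $(\Lambda b_1,\Lambda b_2)$ is a polynomial function, over $\fE$, of the scalar $\kappa_1/\kappa_2$ and the vector $\Lambda\tilde b/\kappa_1\in\tilde c^\perp$. Its transcendence degree over $\fE$ is at most $r$. The same bound holds if the $b_u$ are multiplied by nonzero real numbers.

Rescale the $b_u$ so that all their $Ks$ entries are algebraically independent over $\fE$. Take a basis of $V^\perp$ with entries in $\fE(b)$, and let $\Lambda$ be a combination of it with coefficients generic over $\fE(b)$. Then $(\Lambda,b)$ has transcendence degree $rs+K(s-1)$ over $\fE$. Moreover, $\Lambda^\top c_u\neq0$ for every $u$. Otherwise $V$ would contain every matrix $c_ux^\top$, for one $u$ and by symmetry for all $u$, giving $\dim V\ge s\min(r,K)>K$.

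Each $b_u$ thus satisfies the nontrivial linear equation $c_u^\top\Lambda b_u=0$ and has transcendence degree at most $s-1$ over $\fE(\Lambda)$. It follows that $(\Lambda,b_1,b_2)$ has transcendence degree $rs+2(s-1)$ over $\fE$. It is therefore a generic point of the variety
\[
\{(\Lambda,b_1,b_2):\ c_u^\top\Lambda b_u=0,\ \Lambda^\top c_u\ne0\ \text{ for }u=1,2\},
\]
which is irreducible of that dimension, being a vector bundle over an open set of matrices.

The image of this variety under $(\Lambda,b_1,b_2)\mapsto(\Lambda b_1,\Lambda b_2)$ contains every $(x_1,x_2)\in c_1^\perp\times c_2^\perp$ with $c_2^\top x_1\ne0$ and $c_1^\top x_2\ne0$. Indeed, take $\Lambda=[x_1,x_2,0,\dots,0]$, $b_1=e_1$ and $b_2=e_2$. The image of the generic point therefore has transcendence degree $2r-2$. Since $2r-2>r$, this is a contradiction.
\end{proof}

\begin{thebibliography}{}

\bibitem[Allman et~al., 2015]{allman}
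Allman, E.~S., Rhodes, J.~A., Stanghellini, E., and Valtorta, M. (2015). Parameter identifiability of discrete Bayesian networks with hidden variables. {\em Journal of Causal Inference}, 3(2):189--205.

\bibitem[Chiantini and Ottaviani, 2012]{chiantini}
Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. {\em SIAM Journal on Matrix Analysis and Applications}, 33(3):1018--1037.

\bibitem[Cui et~al., 2024]{cui}
Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen~Tchetgen, E. (2024). Semiparametric proximal causal inference. {\em Journal of the American Statistical Association}, 119(546):1348--1359.

\bibitem[De~Lathauwer, 2006]{delathauwer}
De~Lathauwer, L. (2006). A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. {\em SIAM Journal on Matrix Analysis and Applications}, 28(3):642--666.

\bibitem[D{\'\i}az~Mu{\~n}oz and van~der Laan, 2012]{diaz}
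D{\'\i}az~Mu{\~n}oz, I. and van~der Laan, M. (2012). Population intervention causal effects based on stochastic interventions. {\em Biometrics}, 68(2):541--549.

\bibitem[Edmonds and Fulkerson, 1965]{edmonds}
Edmonds, J. and Fulkerson, D.~R. (1965). Transversals and matroid partition. {\em Journal of Research of the National Bureau of Standards}, 69B:147--153.

\bibitem[Guo et~al., 2026]{guo}
Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E.~L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

\bibitem[Haneuse and Rotnitzky, 2013]{haneuse}
Haneuse, S. and Rotnitzky, A. (2013). Estimation of the effect of interventions that modify the received treatment. {\em Statistics in Medicine}, 32(30):5260--5277.

\bibitem[Higgins and Jochmans, 2023]{higgins}
Higgins, A. and Jochmans, K. (2023). Identification of mixtures of dynamic discrete choices. {\em Journal of Econometrics}, 237(1).

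\bibitem[Hu and Shum, 2012]{hushum}
Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. {\em Journal of Econometrics}, 171(1):32--44.

\bibitem[Kasahara and Shimotsu, 2009]{kasahara}
Kasahara, H. and Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. {\em Econometrica}, 77(1):135--175.

\bibitem[Kuroki and Pearl, 2014]{kuroki}
Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. {\em Biometrika}, 101(2):423--437.

\bibitem[Lang, 2002]{lang}
Lang, S. (2002). {\em Algebra}. Springer, revised third edition.

\bibitem[Li et~al., 2022]{li}
Li, K.~Q., Shi, X., Miao, W., and Tchetgen~Tchetgen, E. (2022). Doubly robust proximal causal inference under confounded outcome-dependent sampling. arXiv:2208.01237.

\bibitem[Miao et~al., 2018]{miao}
Miao, W., Geng, Z., and Tchetgen~Tchetgen, E.~J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. {\em Biometrika}, 105(4):987--993.

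\bibitem[Olivas-Martinez et~al., 2025]{ogr}
Olivas-Martinez, A., Gilbert, P.~B., and Rotnitzky, A. (2025). Proximal causal inference for modified treatment policies. arXiv:2512.12038.

\bibitem[Shi et~al., 2020]{shi}
Shi, X., Miao, W., Nelson, J.~C., and Tchetgen~Tchetgen, E.~J. (2020). Multiply robust causal inference with double-negative control adjustment for categorical unmeasured confounding. {\em Journal of the Royal Statistical Society, Series B}, 82(2):521--540.

\bibitem[Yatchew, 1997]{yatchew}
Yatchew, A. (1997). An elementary estimator of the partial linear model. {\em Economics Letters}, 57(2):135--143.

\end{thebibliography}
\end{document}
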